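# The Distortion Laws of Differentially Private Data Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset of $n$ records is released under differential privacy, and we ask which distributions the distortion of the release can have. The guarantee may be any curve of $(\epsilon,\delta)$ pairs. For every curve, every $n$ and every prior success probability, we find one law that is extremal for all concave nondecreasing distortion costs at once. It is given by a scalar recursion and plays the part that the binomial law plays in Hoeffding's inequality. The bound holds for correlated records and, for independent records and to within one record, for non-separable distortions. For symmetric sources we determine every achievable distortion law. Under $(\epsilon,\delta)$-privacy we obtain in closed form the largest probability of reconstructing any given number of records. For arbitrary i.i.d. sources, every mechanism is matched by a mixture of memoryless mechanisms with the same guarantee, up to an error $O((\log n/n)^{1/4})$ that does not depend on the alphabets. In particular, the distortion reachable with probability $\gamma$ is asymptotically the single-record optimum with every $\delta$ divided by $\gamma$.

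## I. Introduction

Consider a dataset of $n$ records $(X_i,Y_i)$, where $X_i$ is to be published and $Y_i$ is to be protected. When $X=Y$, the whole dataset is private. A mechanism releases $\hat X^n$, and its quality is measured by
$$d(X^n,\hat X^n)=\frac1n\sum_{i=1}^n d(X_i,\hat X_i).$$
The mean of this random variable says little about a single release. Kalantari, Kosut and Sankar [1] therefore proposed two finer requirements.

- A *distortion cost constraint*, for a nondecreasing function $f$:
$$\mathbb E f\big(d(X^n,\hat X^n)\big)\le t. \tag{1}$$
- A *complementary CDF bound*, for a nonincreasing function $g$:
$$\mathbb P\big[d(X^n,\hat X^n)>D\big]\le g(D)\quad\text{for all }D. \tag{2}$$

With mutual information as the privacy measure, they showed that mixtures of memoryless mechanisms are asymptotically optimal under both. They also pointed to the parallel between memoryless mechanisms and local differential privacy. We study (1) and (2) under differential privacy [2], both at finite $n$ and in the limit.

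The problem has a second reading, in which $\hat X^n$ is an attacker's guess computed from a private output. The distortion law then describes how many records are reconstructed. Bounds on this law are what a one-run privacy audit tests and what a generalization theorem for private algorithms asserts.

### A. Contributions

- We construct one law $S^\star$ that dominates the reconstruction score of every private mechanism in the increasing convex order, and we show that it is attained (Theorem 1). Up to rounding, it also dominates non-separable scores (Theorem 2).
- For symmetric sources we characterize all achievable distortion laws at every $n$ (Theorem 3). For $(\epsilon,\delta)$-privacy we solve the single tail constraint in closed form (Theorem 4).
- For arbitrary i.i.d. sources and distortions we give a single-letter description of all limiting distortion laws (Theorem 5) and of the optimal quantiles (Theorem 6). To first order, a trusted curator offers nothing beyond a coin shared by the rows. At finite $n$ it offers strictly more (Example 2).

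### B. Related Work

Expected Hamming distortion under pure differential privacy is studied in [3], [4], and the probability of reconstructing one record is bounded in [5], [6].

For many records, Steinke, Nasr and Jagielski [7] proved that the number of correct guesses is stochastically dominated by a binomial variable under pure privacy. They also bounded the effect of $\delta>0$. Swanberg et al. [8] treat non-uniform product priors. Further work on one-run audits includes [9], [10], and generalization bounds appear in [11], [12].

The closest work is that of Mahloujifar, Melis and Chaudhuri [13]. For uniform records they derived the one-sided inequality in Lemma 4 below and turned it into a numerical tail bound. We show that a two-sided version is also sufficient, and we solve the resulting extremal problems. To our knowledge, the extremal law, the exact tail formula and the reduction to mixtures are new.

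Several tools come from earlier work. Exchanging one record with a fresh one is standard [11], [13]. A recursion that is tight along a tradeoff curve also defines the canonical noise of Awan and Vadhan [14], in a different problem. The proofs of Theorems 2 and 4 borrow from Stein's method [15], [16]. Conditioning on the distortion level, at a price measured in relative entropy, is the converse technique of [1].

Section II sets up the problem, Section III states the results, Section IV gives examples, and Section V contains the proofs.

### C. Notation

Logarithms are natural, $x_+=\max\{x,0\}$, and $X_{-i}$ denotes all records but the $i$th. We write $S\le_{\rm icx}S'$ if $\mathbb E\phi(S)\le\mathbb E\phi(S')$ for every nondecreasing convex $\phi$. Total variation, relative entropy and the Wasserstein-1 distance are denoted by $\mathrm{TV}$, $D_{\rm KL}$ and $\mathsf W_1$.

## II. Problem Definition and Preliminaries

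All alphabets are finite and $d$ takes values in $[0,1]$. A mechanism is a channel $P_{\hat X^n|X^n,Y^n}$, and $M=P_{\hat X^n|Y^n}$ is the channel that it induces from the private data. For nonnegative vectors $P,Q$ and $\lambda\ge1$, let
$$H_\lambda(P\|Q)=\sum_z\big(P(z)-\lambda Q(z)\big)_+ .$$
This function is jointly convex and positively homogeneous, and it does not increase under a channel.

**Definition 1 (Privacy profile).** A profile is a function $\Delta:[1,\infty)\to[0,\infty]$ that is not identically infinite. A mechanism is *$\Delta$-private* if
$$H_\lambda\big(M(\cdot|y^n)\,\|\,M(\cdot|\tilde y^n)\big)\le\Delta(\lambda)$$
for all $\lambda\ge1$ and all $y^n,\tilde y^n$ that differ in one record.

For $(\epsilon,\delta)$-privacy, take $\Delta(e^\epsilon)=\delta$ and $\Delta=\infty$ elsewhere. Gaussian differential privacy, and every other guarantee given by a tradeoff curve, also has this form [17].

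### The finite-length setting

In Theorems 1–4 we take $X=Y$ and allow the records to be dependent. The *score* is
$$S=\sum_{i=1}^n\big(1-d(X_i,\hat X_i)\big)=n-n\,d(X^n,\hat X^n).$$
When $d\in\{0,1\}$, it counts the reconstructed records.

**Definition 2 (Baseline).** The source has baseline $\kappa\in(0,1)$ if
$$\mathbb E\big[1-d(X_i,\hat x)\,\big|\,X_{-i}\big]\le\kappa\quad\text{for all }i\text{ and }\hat x. \tag{3}$$

Let $J$ be uniform on $\{1,\dots,n\}$. Let $\tilde X^n$ be obtained from $X^n$ by redrawing record $J$ from its conditional law given $X_{-J}$. We fix $c\in(0,1]$ with $c\ge\mathbb P[\tilde X^n\ne X^n]$. The choice $c=1$ is always allowed.

A *symmetric source* has i.i.d. uniform records on $N$ letters, outputs that are lists of $\ell<N$ letters, and $d(x,\hat x)=\mathbf 1\{x\notin\hat x\}$. For such a source we take $\kappa=\ell/N$ and $c=1-1/N$. The case $\ell=1$ is Hamming distortion.

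For a pmf $p$ on $\{0,\dots,n\}$ and $0\le k<n$, define
$$a_k=(1-\kappa)\frac{k+1}{n}p_{k+1},\qquad b_k=\kappa\frac{n-k}{n}p_k,\qquad A_k=\sum_{j\ge k}a_j,\qquad B_k=\sum_{j\ge k}b_j .$$
Also define
$$\Psi(b)=\inf_{\lambda\ge1}\{c\Delta(\lambda)+\lambda b\},\qquad b\ge0 .$$
The function $\Psi$ is finite, concave and continuous, and all its chords have slope at least one.

**Definition 3 (Extremal law).** If $\Psi(0)\ge1-\kappa$, let $S^\star=n$. Otherwise, let $S^\star$ have the unique pmf that satisfies
$$A_k=\Psi(B_k),\qquad k=0,\dots,n-1. \tag{4}$$

Existence and uniqueness are part of Lemma 1. Given $p_n$, the equations (4) determine $p_{n-1},p_{n-2},\dots$ in turn, so $S^\star$ is found by a search over one real number.

### The asymptotic setting

In Theorems 5 and 6 the records are i.i.d. with an arbitrary law $P_{XY}$, where $P_Y$ has full support.

**Definition 4 (Mixture of memoryless mechanisms).** Such a mechanism draws $U$ independently of the data and publishes it. It then applies a single-record channel $Q_U(\hat x|x,y)$ independently to each row.

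Write $Q_u(\hat x|y)$ for the induced channel from $Y$. For every $n$, the mixture is $\Delta$-private exactly when
$$\mathbb E\,H_\lambda\big(Q_U(\cdot|y)\,\|\,Q_U(\cdot|y')\big)\le\Delta(\lambda)\quad\text{for all }y,y',\lambda. \tag{5}$$
Put $D_U=\mathbb E[d(X,\hat X)\mid U]$. Let $\mathcal D(\Delta)$ be the set of laws of $D_U$ under (5). Let $D^*(\Delta)$ be the least expected distortion of a $\Delta$-private mechanism for one record.

## III. Main Results

### A. Distortion Cost Constraint

**Theorem 1.** *If the source has baseline $\kappa$, then every $\Delta$-private mechanism satisfies $S\le_{\rm icx}S^\star$. Equivalently,*
$$\mathbb E f\big(d(X^n,\hat X^n)\big)\ge\mathbb E f(1-S^\star/n)$$
*for every concave nondecreasing $f$. For a symmetric source, one $\Delta$-private mechanism attains equality for all such $f$.*

*Proof sketch:* Privacy gives $A_k\le\Psi(B_k)$. Written in terms of $\mathbb E(S-k)_+$, this is a second-order difference inequality that obeys a maximum principle. See Sections V-A to V-C.

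**Remark 1.** Under perfect privacy, $\Psi(b)=b$ and $S^\star$ is $\mathrm{Bin}(n,\kappa)$. Theorem 1 then reduces to the binomial comparison behind Hoeffding's inequality [18].

The same law controls scores that are not sums over records. Let $\mathbb E_i$ denote averaging over record $i$ with all other arguments fixed.

**Theorem 2.** *Let the records be independent with full support, and let $Z$ be the output of a $\Delta$-private mechanism. Suppose that, for every $z$, the function $F=F(\cdot,z)$ satisfies*
$$\mathbb E F(X^n,z)=n\kappa,\qquad -\kappa\le F-\mathbb E_iF\le1-\kappa\quad\text{for all }i. \tag{6}$$
*Then $\lfloor F(X^n,Z)\rfloor\le_{\rm icx}S^\star$.*

*Proof sketch:* The function $F$ is a sum of per-record scores, each with conditional mean $\kappa$. This is enough to recover $A_k\le\Psi(B_k)$. See Section V-D.

**Remark 2.** The first condition in (6) only centers $F$. For uniform bits and $\kappa=1/2$, the second says that flipping one bit changes $F$ by at most one. Thus no Lipschitz distortion, edit distance included, can be pushed below its mean further than Hamming distortion can, apart from one record. For general independent records, every function with differences bounded by $1/2$ satisfies the second condition with $\kappa=1/2$.

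### B. Complementary CDF Bound

**Theorem 3.** *For a symmetric source, a pmf $p$ is the law of $S$ under some $\Delta$-private mechanism if and only if*
$$\sum_{k=0}^{n-1}\big[(a_k-\lambda b_k)_++(b_k-\lambda a_k)_+\big]\le c\Delta(\lambda)\quad\text{for all }\lambda\ge1. \tag{7}$$

*Proof sketch:* Necessity follows by exchanging one record. For sufficiency, draw $S$ first and then choose at random which records are reported correctly. See Sections V-B and V-C.

Feasibility of (1) or (2), for any $f$ or $g$, is therefore a convex program in $n+1$ variables. For one tail constraint and one pair $(\epsilon,\delta)$, the program has an explicit solution. Put
$$\rho=\frac{e^\epsilon\kappa}{e^\epsilon\kappa+1-\kappa},\qquad S_0\sim\mathrm{Bin}(n,\rho),\qquad \beta_k=\mathbb P[S_0=k],\qquad T_k=\mathbb P[S_0\ge k].$$

**Theorem 4.** *Let $d\in\{0,1\}$, let the source have baseline $\kappa$, and let $1\le v\le n$ be an integer. Every $(\epsilon,\delta)$-private mechanism satisfies*
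$$\mathbb P[S\ge v]\le T_v+(1-T_v)\min\left\{1,\ \frac{c\,n\,\delta\,T_v}{(1-\kappa)\,v\,\beta_v}\right\}. \tag{8}$$
*For a symmetric source, equality is attained for every $n$, $v$, $\epsilon$ and $\delta$.*

*Proof sketch:* The parameter $\delta$ limits a weighted sum of the upward jumps of $p_k/\beta_k$. It is best spent on a single jump, at $v$. See Section V-E.

**Remark 3.** Let $v=n(\rho+t)$ with $t>0$. The identity $\mathbb E[S_0-n\rho;\,S_0\ge v]=v(1-\rho)\beta_v$ shows that (8) is at most
$$e^{-2nt^2}+\frac{c(1-\rho)}{1-\kappa}\cdot\frac{\delta}{t}.$$

**Remark 4.** In an audit, the guesser often chooses $r$ of the $n$ records after seeing the output and is scored only on those. Theorems 1, 3 and 4 then hold with $(n,\Delta)$ replaced by $(r,n\Delta/r)$. See Section V-C.

### C. Arbitrary Sources

**Theorem 5.** *For every profile $\Delta$ there is a constant $C$, depending only on $\Delta$, with the following property. For every $P_{XY}$, every $d$, every $n\ge2$ and every $\Delta$-private mechanism, there is $\mu\in\mathcal D(\Delta)$ such that*
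$$\mathsf W_1\big(\text{law of }d(X^n,\hat X^n),\ \mu\big)\le C\Big(\frac{\log n}{n}\Big)^{1/4}.$$
*For a fixed source, the bound improves to $O(\sqrt{\log n/n})$. Conversely, each $\mu\in\mathcal D(\Delta)$ is within $1/(2\sqrt n)$ of the distortion law of a $\Delta$-private mixture.*

The limiting distortion laws are thus exactly the closure of $\mathcal D(\Delta)$. In particular, for continuous $f$, the least feasible $t$ in (1) converges to $\inf_{\mu\in\mathcal D(\Delta)}\int f\,d\mu$. The mixture loses nothing in privacy, even when $\delta$ is zero or depends on no lower bound.

**Theorem 6.** *There is a constant $C$, depending only on $\Delta$, such that for $\gamma\in(0,1]$ every $\Delta$-private mechanism with $\mathbb P[d(X^n,\hat X^n)\le D]\ge\gamma$ satisfies*
$$D\ge D^*(\Delta/\gamma)-C\Big(\frac{\log(1/\gamma)}{n}\Big)^{1/3}.$$
*Conversely, some $\Delta$-private mixture satisfies, for all $t>0$,*
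$$\mathbb P\big[d(X^n,\hat X^n)\le D^*(\Delta/\gamma)+t\big]\ge\gamma\big(1-e^{-2nt^2}\big).$$

*Proof sketch:* Both theorems follow from Lemma 2, applied to events defined by the distortion. See Section V-G.

### D. Auxiliary Results

**Lemma 1.** *The law in Definition 3 exists, is unique, and satisfies (7). If a variable $S$ with values in $\{0,\dots,n\}$ has a law with $A_k\le\Psi(B_k)$ for all $k$, then $S\le_{\rm icx}S^\star$.*

The next lemma turns the behavior of a general mechanism on an event into a single-record mechanism.

**Lemma 2.** *For each profile $\Delta$ there is a constant $\Lambda\ge1$ with the following property. Run a $\Delta$-private mechanism on an i.i.d. source. Let $E_1,\dots,E_m$ be disjoint events with probabilities $\gamma_u\ge\gamma>0$. Let*
$$\sigma^2=\frac{\log(1/\gamma)}{n},\qquad \eta\in(0,1],\qquad \pi=\frac{36m\sigma^2}{\eta^2}.$$
*Then there are single-record mechanisms $Q_1,\dots,Q_m$ such that, for all $y,y',\lambda$,*
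$$\sum_u\gamma_uH_\lambda\big(Q_u(\cdot|y)\,\|\,Q_u(\cdot|y')\big)\le\Delta(\lambda), \tag{9}$$
*and, for each $u$,*
$$\Big|\mathbb E_{Q_u}d(X,\hat X)-\mathbb E\big[d(X^n,\hat X^n)\mid E_u\big]\Big|\le2\sigma+(\Lambda+1)\eta+\pi. \tag{10}$$
*The term $\pi$ may be dropped if $36\sigma^2/\eta^2<\min_yP_Y(y)$.*

## IV. Illustration of Results

### A. Finite Datasets

**Example 1 (Concave costs under $(\epsilon,\delta)$-privacy).** Here $\Psi(b)=c\delta+e^\epsilon b$. Substitution in (4) shows that $S^\star=n$ with probability $\min\{1,c\delta/(1-\kappa)\}$ and that $S^\star\sim\mathrm{Bin}(n,\rho)$ otherwise. For a uniform source with Hamming distortion, the optimal mechanism releases everything with probability $\delta$ and otherwise uses randomized response. A mixture of two memoryless mechanisms is therefore exactly optimal, for every concave nondecreasing cost and every $n$.

**Example 2 (General mechanisms can do more).** Keep this source and take $v=\lceil n\rho\rceil$. The right side of (8) equals one as soon as $\delta\ge v\beta_v/(nT_v)$, which is $O(n^{-1/2})$. A general mechanism can then guarantee $S\ge v$ with probability one. Under a mixture, $S$ is a mixture of binomials. Such a guarantee would force it to make no errors, which requires $\delta=1$.

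**Example 3 (Overfitting).** Suppose a private algorithm sees i.i.d. records and outputs one set of population probability at most $\kappa$. Let $S$ be the number of records in that set. Theorems 1 and 4 apply with $c=1$. Over all data domains they cannot be improved, for any $n$, $\kappa$ and privacy parameters. This is proved in Section V-H.

### B. Large Datasets

**Example 4 (An integral formula).** For a uniform source on $N$ letters with Hamming distortion, let
$$\ell_\lambda(D)=\Big(1-D-\frac{\lambda D}{N-1}\Big)_++\Big(\frac{D}{N-1}-\lambda(1-D)\Big)_+ .$$
Take a single-record channel $Q$ with error probability $D$, and average $H_\lambda(Q(\cdot|y)\|Q(\cdot|y'))$ over $y\ne y'$. Keeping only the outputs $y$ and $y'$ and using convexity gives at least $\ell_\lambda(D)$. Randomized response attains this value for every pair. By Theorem 5, $\mu$ is a limiting distortion law if and only if
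$$\int\ell_\lambda(D)\,d\mu(D)\le\Delta(\lambda)\quad\text{for all }\lambda\ge1.$$
When $\mu$ has complementary CDF $g$, this is the counterpart of the Lebesgue–Stieltjes formula of [1].

**Example 5 (Gaussian differential privacy).** Take uniform bits and $\Delta(\lambda)=H_\lambda(\mathcal N(1,1)\|\mathcal N(0,1))$. Let $\bar\Phi$ be the standard normal tail. By the Neyman–Pearson lemma, for $s\ge0$,
$$\gamma=\bar\Phi(s-\tfrac12)+\bar\Phi(s+\tfrac12)\quad\Longrightarrow\quad D^*(\Delta/\gamma)=\bar\Phi(s+\tfrac12)/\gamma .$$
The best expected accuracy is about $0.69$. Yet $s=1.8$ shows that a mechanism with this guarantee can reveal $90\%$ of the bits with probability about $0.11$, however large $n$ is. By Theorem 6, this probability is asymptotically the largest possible.

**Example 6 (The limit of a one-run audit).** An auditor sees uniform bits $X^n$ and one output, and tests the claim that the mechanism is $\Delta_0$-private. Suppose that each bit is in fact sent through a fixed channel $Q$ whose exact profile is $\Delta_1$. Let $\gamma^*=\inf\Delta_0(\lambda)/\Delta_1(\lambda)$, taken over $\lambda$ with $\Delta_1(\lambda)>0$, and suppose $\gamma^*<1$.

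If $\gamma^*>0$, every test of level $\alpha$ has power at most $\alpha/\gamma^*$. The reason is that running the true mechanism with probability $\gamma^*$, and otherwise releasing a constant, is $\Delta_0$-private.

At any level $\alpha>\gamma^*$, the power can be made to tend to one. Choose $\lambda$ with $\Delta_1(\lambda)>\Delta_0(\lambda)/\alpha$. After relabeling the bits, some set $\mathcal A$ satisfies $Q(\mathcal A|1)-\lambda Q(\mathcal A|0)=\Delta_1(\lambda)$. Consider the score
$$2\cdot\mathbf 1\{\hat x\in\mathcal A\}\big(x-\lambda(1-x)\big).$$
Its mean is $\Delta_1(\lambda)$ under $Q$, and at most $\Delta_0(\lambda)/\alpha$ under any $(\Delta_0/\alpha)$-private single-record mechanism. Reject when its empirical mean exceeds the midpoint of these two values. Theorem 6, applied to an affine rescaling of the score, shows that this test has level $\alpha$ for large $n$. The law of large numbers gives power tending to one.

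## V. Proofs

### A. Proof of Lemma 1

If $\Psi(0)\ge1-\kappa$, the comparison is trivial. Condition (7) also holds, because its only nonzero term is $a_{n-1}=1-\kappa\le c\Delta(\lambda)$. Assume from now on that $t_0=\Psi(0)/(1-\kappa)<1$.

**Existence.** The map $\Psi$ is an increasing homeomorphism from $[0,\infty)$ onto $[\Psi(0),\infty)$. For $t\ge t_0$, put $p_n=t$ and $B_n=0$. Once $p_{k+1},\dots,p_n$ are known, so is $A_k$, and we set
$$B_k=\Psi^{-1}(A_k),\qquad p_k=\frac{n(B_k-B_{k+1})}{\kappa(n-k)}.$$
By induction, each $p_k$ is nonnegative and continuous in $t$. For $k<n$, it is zero at $t=t_0$ and positive for $t>t_0$. The total mass equals $t_0<1$ at $t=t_0$ and is always at least $t$. Hence it equals one for some $t>t_0$.

**Feasibility.** For $k<n-1$, the ratio $a_k/b_k$ is the slope of the chord of $\Psi$ over $[B_{k+1},B_k]$. For $k=n-1$, it is at least that slope. By concavity, these ratios are nondecreasing in $k$, and all are at least one.

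The second terms in (7) therefore vanish. The indices with $a_k>\lambda b_k$ form either the empty set or a set $\{j,\dots,n-1\}$. In the latter case, the left side of (7) is
$$A_j-\lambda B_j=\Psi(B_j)-\lambda B_j\le c\Delta(\lambda).$$

**Comparison.** Let $L_k=\mathbb E(S-k)_+$ for $-1\le k\le n$. Since $\mathbb P[S\ge k]=L_{k-1}-L_k$, we have
$$\begin{aligned}
nA_k&=(1-\kappa)\,\mathbb E[S;\,S\ge k+1]=(1-\kappa)\big[L_k+k(L_k-L_{k+1})\big],\\
nB_k&=\kappa\,\mathbb E[n-S;\,S\ge k]=\kappa\big[(n-k)(L_{k-1}-L_k)-L_k\big].
\end{aligned}\tag{11}$$
Use stars for the same quantities under a solution of (4), and put $e_k=L_k-L_k^\star$. Then $e_n=0$ and $e_{-1}=e_0$.

Suppose that $\max_ke_k>0$. The maximum is attained at some $k\in\{0,\dots,n-1\}$, where $e_k-e_{k+1}\ge0$ and $e_{k-1}-e_k\le0$. By (11), $A_k>A_k^\star$ and $B_k\le B_k^\star$. Hence
$$A_k>A_k^\star=\Psi(B_k^\star)\ge\Psi(B_k),$$
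which contradicts the hypothesis. Thus $L_k\le L_k^\star$ for every $k$.

On $\{0,\dots,n\}$, a nondecreasing convex function is a constant plus a nonnegative combination of the functions $(s-k)_+$. This gives $S\le_{\rm icx}S^\star$. Two solutions of (4) dominate each other, so they have the same $L_k$ and hence the same law. ∎

### B. Exchanging One Record

In Sections V-B to V-D we drop the superscript $n$ on datasets. Given $X$, the output $Z$ of the mechanism is independent of $(J,\tilde X)$.

**Lemma 3.** *For functions $\varphi_j(x,\tilde x,z)\in[0,1]$ and $\lambda\ge1$,*
$$\mathbb E\varphi_J(X,\tilde X,Z)\le\lambda\,\mathbb E\varphi_J(\tilde X,X,Z)+c\Delta(\lambda).$$

*Proof:* Assume $\Delta(\lambda)<\infty$. For each possible value $(j,x,\tilde x)$, privacy gives
$$\sum_zM(z|x)\varphi_j(x,\tilde x,z)\le\lambda\sum_zM(z|\tilde x)\varphi_j(x,\tilde x,z)+\Delta(\lambda)\mathbf 1\{x\ne\tilde x\}.$$
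Average this inequality, and use the fact that $(J,X,\tilde X)$ and $(J,\tilde X,X)$ have the same law. ∎

Put $q=1-d$. Given the data and the release, let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $q(X_i,\hat X_i)$. Let $p$ be the law of $\bar S=\sum_i\xi_i$. If $d\in\{0,1\}$, then $\bar S=S$.

**Lemma 4.** *Under (3), for all $\lambda\ge1$,*
$$\sum_k(a_k-\lambda b_k)_+\le c\Delta(\lambda). \tag{12}$$
*If (3) always holds with equality, then (7) holds.*

*Proof:* For a set $\mathcal K\subseteq\{0,\dots,n-1\}$, let $h_j(\mathcal K)$ be the conditional probability that $\sum_{i\ne j}\xi_i\in\mathcal K$. It depends only on $x_{-j}$ and the release. Write $q_j=q(x_j,\hat x_j)$ and $\tilde q_j=q(\tilde x_j,\hat x_j)$, and take
$$\varphi_j=h_j(\mathcal K_+)\,q_j(1-\tilde q_j)+h_j(\mathcal K_-)\,(1-q_j)\tilde q_j\in[0,1].$$
Because $J$ is uniform,
$$\mathbb E\big[h_J(\{k\})q_J\big]=\frac{k+1}{n}p_{k+1},\qquad \mathbb E\big[h_J(\{k\})(1-q_J)\big]=\frac{n-k}{n}p_k .$$
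Given $(J,X,\hat X)$, the mean of $\tilde q_J$ is at most $\kappa$.

First let $\mathcal K_-=\emptyset$. The left expectation in Lemma 3 is at least $\sum_{k\in\mathcal K_+}a_k$, and the right one is at most $\sum_{k\in\mathcal K_+}b_k$. The choice $\mathcal K_+=\{k:a_k>\lambda b_k\}$ proves (12).

If (3) holds with equality, the two expectations are exactly
$$\sum_{k\in\mathcal K_+}a_k+\sum_{k\in\mathcal K_-}b_k\qquad\text{and}\qquad\sum_{k\in\mathcal K_+}b_k+\sum_{k\in\mathcal K_-}a_k .$$
Taking also $\mathcal K_-=\{k:b_k>\lambda a_k\}$ proves (7). ∎

### C. Proofs of Theorems 1 and 3

**Converse.** Lemma 4 gives the necessity of (7) in Theorem 3. It also gives $A_k-\lambda B_k\le c\Delta(\lambda)$ for every $\lambda$, that is, $A_k\le\Psi(B_k)$. By Lemma 1, $\bar S\le_{\rm icx}S^\star$. Since $S=\mathbb E[\bar S\mid X,\hat X]$, Jensen's inequality gives $S\le_{\rm icx}S^\star$.

**Achievability.** Let the source be symmetric and let $p$ be any pmf. Draw $S\sim p$ and choose a uniformly random set of $S$ positions. At those positions, release a uniform list containing $x_i$. Elsewhere, release a uniform list avoiding $x_i$. The likelihood of an output depends only on its number of correct lists.

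Consider neighbors that have letters $s\ne s'$ at position $i$. An output whose $i$th list contains both letters, or neither, has the same likelihood under the two datasets.

Now consider the outputs whose $i$th list contains $s$ but not $s'$ and that have $k$ other correct lists. Both likelihoods are constant on this class. Its probabilities under the two datasets are
$$\frac{k+1}{n}p_{k+1}\,\frac{N-\ell}{N-1}=\frac{a_k}{c}\qquad\text{and}\qquad\frac{n-k}{n}p_k\,\frac{\ell}{N-1}=\frac{b_k}{c}.$$
Exchanging $s$ and $s'$ exchanges these values. Hence $H_\lambda$ between the two output laws equals the left side of (7) divided by $c$. This proves Theorem 3. Taking $p$ to be the law of $S^\star$ completes the proof of Theorem 1. ∎

For Remark 4, multiply $\varphi_j$ by the indicator that record $j$ is chosen, and count only chosen records. The proof of Lemma 4 then produces $r/n$ times the sequences $a_k,b_k$ for $r$ records. For achievability, publish a uniformly random set of $r$ positions and run the mechanism above on them. This multiplies $H_\lambda$ by $r/n$.

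### D. Proof of Theorem 2

Fix $z$ and define the commuting averaging operators
$$P_t=\prod_{j}\big(e^{-t}I+(1-e^{-t})\mathbb E_j\big),\qquad P_t^{(i)}=\prod_{j\ne i}\big(e^{-t}I+(1-e^{-t})\mathbb E_j\big).$$
Then $P_0F=F$, $P_tF\to n\kappa$ as $t\to\infty$, and
$$-\frac{d}{dt}P_tF=\sum_ie^{-t}P_t^{(i)}(F-\mathbb E_iF).$$
Integrating gives $F=\sum_is_i$, where
$$s_i=\kappa+\int_0^\infty e^{-t}P_t^{(i)}(F-\mathbb E_iF)\,dt .$$
By (6), $0\le s_i\le1$, and clearly $\mathbb E_is_i=\kappa$. In particular, $0\le F\le n$. Condition (6) also shows that changing one record changes $F$ by at most one.

Apply Lemma 3 to
$$\varphi_j(x,\tilde x,z)=s_j(x,z)\big(1-s_j(\tilde x,z)\big)\mathbf 1\{F(x,z)\ge k+1\}.$$
Write $F$ for $F(X,Z)$. Averaging first over the redrawn record and then over $J$ gives
$$\mathbb E\varphi_J(X,\tilde X,Z)=\frac{1-\kappa}{n}\,\mathbb E[F;\,F\ge k+1].$$
Since $F(\tilde X,Z)\ge k+1$ implies $F\ge k$, the same averaging gives
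$$\mathbb E\varphi_J(\tilde X,X,Z)\le\frac{\kappa}{n}\,\mathbb E[n-F;\,F\ge k].$$
Replacing $F$ by $\lfloor F\rfloor$ leaves both events unchanged. It cannot increase the first expression or decrease the second. By (11), the law of $\lfloor F\rfloor$ satisfies $A_k\le\lambda B_k+c\Delta(\lambda)$ for all $\lambda$. Lemma 1 completes the proof. ∎

### E. Proof of Theorem 4

Let $\lambda=e^\epsilon$ and $r_k=p_k/\beta_k$, and define
$$\omega_k=(1-\kappa)\frac{k+1}{n}\beta_{k+1}=\lambda\kappa\frac{n-k}{n}\beta_k .$$
Then $a_k-\lambda b_k=\omega_k(r_{k+1}-r_k)$.

**Converse.** Inequality (12) reads
$$\sum_k\omega_k(r_{k+1}-r_k)_+\le c\delta. \tag{13}$$
Since $\mathbb Er_{S_0}=1$,
$$\mathbb P[S\ge v]-T_v=\mathrm{Cov}\big(r_{S_0},\mathbf 1\{S_0\ge v\}\big)=\sum_k(r_{k+1}-r_k)\,C_k, \tag{14}$$
where $C_k=\mathrm{Cov}(\mathbf 1\{S_0\ge k+1\},\mathbf 1\{S_0\ge v\})$. Explicitly,
$$C_k=\begin{cases}(1-T_{k+1})\,T_v,&k\le v-1,\\ T_{k+1}\,(1-T_v),&k\ge v-1.\end{cases}$$
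The beta integral for binomial tails gives
$$\frac{T_{k+1}}{\omega_k}=\frac{n}{(1-\kappa)\rho}\int_0^\rho\left(\frac{s(1-\rho)}{\rho(1-s)}\right)^{k}\left(\frac{1-s}{1-\rho}\right)^{n-1}ds .$$
The same expression, integrated over $(\rho,1)$, equals $(1-T_{k+1})/\omega_k$. The base of the $k$th power is below one on $(0,\rho)$ and above one on $(\rho,1)$. So the first ratio decreases in $k$ and the second increases. Therefore $C_k/\omega_k$ is largest at $k=v-1$.

As $C_k\ge0$, equations (13) and (14) give
$$\mathbb P[S\ge v]\le T_v+\frac{c\delta\,T_v(1-T_v)}{\omega_{v-1}}.$$
Together with $\mathbb P[S\ge v]\le1$, this is (8).

**Achievability.** Put $\theta=\min\{1,c\delta T_v/\omega_{v-1}\}$ and
$$p_k=(1-\theta)\beta_k+\theta\,\beta_k\mathbf 1\{k\ge v\}/T_v .$$
Then $r$ is nondecreasing, with a single jump of size $\theta/T_v$. Hence $a_k\ge\lambda b_k\ge b_k$ for all $k$, and the left side of (7) equals $\omega_{v-1}\theta/T_v\le c\delta$. By Theorem 3, this law is attained. Its tail at $v$ is $T_v+\theta(1-T_v)$. ∎

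### F. Proof of Lemma 2

Let $U=u$ on $E_u$ and $U=0$ elsewhere. Let $J$ be uniform and independent of everything else, and put $V=(J,\hat X^n,Y^{J-1})$.

**Step 1: a private substitute for $U$.** Draw $U'$ from $P_{U|V}$, independently of everything else given $V$. Define
$$K(u,\hat x|y)=\mathbb P[U'=u,\ \hat X_J=\hat x\mid Y_J=y].$$
This channel places $y$ at a random position, fills the other positions independently, applies $M$, and processes the result without using $y$. Hence
$$H_\lambda\big(K(\cdot|y)\,\|\,K(\cdot|y')\big)\le\Delta(\lambda). \tag{15}$$

**Step 2: conditioning changes one record very little.** Let $\Pi_u$ be the law of $(X_J,Y_J,\hat X_J)$ given $U=u$. Let $R_u$ be the law of $(Y_J,\hat X_J)$ given $U'=u$.

Conditioning on $E_u$ moves any law by at most $\log(1/\gamma)=n\sigma^2$ in relative entropy. Apply this to $(X^n,Y^n)$. The chain rule and convexity give
$$D_{\rm KL}(\Pi_u^{XY}\,\|\,P_{XY})\le\sigma^2. \tag{16}$$
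Next apply it to $(\hat X^n,Y_1,\dots,Y_n)$, and expand by the chain rule in that order. This gives
$$D_{\rm KL}\big(P_{V,Y_J|U=u}\,\|\,P_{V|U=u}P_{Y_J|V}\big)\le\sigma^2 .$$
The second argument is the law of $(V,Y_J)$ given $U'=u$. By data processing,
$$D_{\rm KL}(\Pi_u^{Y\hat X}\,\|\,R_u)\le\sigma^2. \tag{17}$$

The $Y$-marginal of $R_u$ is $P_Y(y)r_u(y)$, where $r_u(y)=\sum_{\hat x}K(u,\hat x|y)/\gamma_u$. We use the inequality $\|\sqrt P-\sqrt Q\|_2^2\le D_{\rm KL}(P\|Q)$. With (16), (17) and the triangle inequality, it yields
$$\sum_yP_Y(y)\big(\sqrt{r_u(y)}-1\big)^2\le4\sigma^2 .$$

Call $y$ *good* if $|r_u(y)-1|\le\eta$ for all $u\ge1$. If $|r-1|>\eta$, then $|\sqrt r-1|>\eta/3$. The bad letters therefore have probability at most $\pi$. There are none if $36\sigma^2/\eta^2<\min_yP_Y(y)$. If no letter is good, then $\pi\ge1$ and constant mechanisms prove the lemma. So assume that a good letter $y_0$ exists.

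**Step 3: making the mixing variable independent of the record.** Put $\theta=\Lambda\eta$ and fix an output letter $\hat x_0$. For good $y$, define
$$e_u(y)=\gamma_u\big(1+\theta-r_u(y)\big),\qquad Q_u(\hat x|y)=\frac{K(u,\hat x|y)+e_u(y)\mathbf 1\{\hat x=\hat x_0\}}{(1+\theta)\gamma_u}.$$
For bad $y$, put $Q_u(\cdot|y)=Q_u(\cdot|y_0)$. These are channels, because
$$0\le(\theta-\eta)\gamma_u\le e_u(y)\le(\theta+\eta)\gamma_u .$$
It suffices to check (9) for good $y,y'$. By (15) and subadditivity, its left side is at most
$$\frac{\Delta(\lambda)+G_\lambda}{1+\theta},\qquad G_\lambda=\sum_u\big(e_u(y)-\lambda e_u(y')\big)_+ .$$

Suppose first that $\Delta\ge\delta_0>0$ on some interval $[1,\lambda_0]$ with $\lambda_0>1$. Choose
$$\Lambda=\max\left\{\frac{2}{\delta_0},\ \frac{\lambda_0+1}{\lambda_0-1}\right\}.$$
For $\lambda\ge\lambda_0$, we have $\theta+\eta\le\lambda(\theta-\eta)$, so $G_\lambda=0$. For $\lambda\le\lambda_0$, we have $G_\lambda\le2\eta\le\theta\Delta(\lambda)$. In both cases (9) follows.

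Otherwise, there are $\lambda_j\to1$ with $\Delta(\lambda_j)\to0$. Since $H_1\le H_\lambda+\lambda-1$ for probability vectors, (15) shows that $K(\cdot|y)$ does not depend on $y$. Then $G_\lambda=0$, and $\Lambda=1$ suffices.

**Step 4: restoring the public attribute.** On good letters, $P_YQ_u\ge R_u/(1+\theta)$. These letters have $R_u$-probability at least $(1-\eta)(1-\pi)$. Hence $\mathrm{TV}(P_YQ_u,R_u)\le\theta+\eta+\pi$. By Pinsker's inequality, (16) and (17),
$$\tau:=\mathrm{TV}(\Pi_u^{XY},P_{XY})+\mathrm{TV}(\Pi_u^{Y\hat X},P_YQ_u)\le2\sigma+\theta+\eta+\pi .$$

On the support of $\Pi_u$, multiply $\Pi_u(x,y,\hat x)$ by
$$\min\left\{1,\ \frac{P_{XY}(x,y)}{\Pi_u^{XY}(x,y)},\ \frac{P_Y(y)Q_u(\hat x|y)}{\Pi_u^{Y\hat X}(y,\hat x)}\right\}.$$
This removes mass at most $\tau$ and leaves a measure whose marginals are dominated by $P_{XY}$ and $P_YQ_u$. The two deficits have the same $Y$-marginal. Join them conditionally independently given $Y$, and add the result back.

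We obtain a law with marginals exactly $P_{XY}$ and $P_YQ_u$, within $\tau$ of $\Pi_u$ in total variation. Let $Q_u(\hat x|x,y)$ be its conditional law. Since $0\le d\le1$ and $\mathbb E_{\Pi_u}d=\mathbb E[d(X^n,\hat X^n)\mid E_u]$, this proves (10). ∎

### G. Proofs of Theorems 5 and 6

**Converse for Theorem 5.** Using auxiliary randomness to break ties, write $d(X^n,\hat X^n)$ as a nondecreasing function of a variable $\zeta$ that is uniform on $(0,1)$. Let
$$E_u=\{(u-1)/m<\zeta\le u/m\},\qquad u=1,\dots,m.$$
The oscillations of the distortion on these events sum to at most one. Replacing the distortion by its conditional mean on each event therefore moves its law by at most $1/m$ in $\mathsf W_1$.

Apply Lemma 2 with $\gamma=1/m$. With $U$ uniform on $\{1,\dots,m\}$, condition (9) is (5). The law of $D_U$ thus belongs to $\mathcal D(\Delta)$. Its distance from the distortion law is at most
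$$\frac1m+2\sqrt{\frac{\log m}{n}}+(\Lambda+1)\eta+\frac{36m\log m}{n\eta^2}.$$
The choice $m=\lceil(n/\log n)^{1/4}\rceil$ and $\eta=1/m$ gives the first bound.

For a fixed source and large $n$, take $m=\lceil\sqrt n\rceil$ and $\eta=7\sigma/\sqrt{\min_yP_Y(y)}$. The last term can then be dropped, which gives the second bound.

**Achievability for Theorem 5.** Given $U$, the distortion of a mixture has mean $D_U$ and variance at most $1/(4n)$. ∎

**Converse for Theorem 6.** Apply Lemma 2 with $m=1$ and $E_1=\{d(X^n,\hat X^n)\le D\}$. By (9), $Q_1$ is $(\Delta/\gamma)$-private. By (10),
$$D^*(\Delta/\gamma)\le D+2\sigma+(\Lambda+1)\eta+36\sigma^2/\eta^2 .$$
For $0<\sigma\le1$, take $\eta=\sigma^{2/3}$. For $\sigma=0$, let $\eta\to0$. For $\sigma>1$, the claim is trivial once $C\ge1$.

**Achievability for Theorem 6.** With probability $\gamma$, apply an optimal $(\Delta/\gamma)$-private single-record mechanism to every row. Otherwise, release a constant. This mixture satisfies (5), and Hoeffding's inequality [18] gives the stated probability. ∎

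### H. Proof of the Claim in Example 3

Let $p$ satisfy (7) with $c=1$. We show that $p$ is a limit of laws of $S$ under $\Delta$-private algorithms that output a single set.

Let the records be uniform on $\{1,\dots,N\}$. Let $\mathcal B$ consist of the distinct values in the dataset, padded to size $n$ with the dummy values $N+1,N+2,\dots$, taken in order. For neighboring datasets, the sets $\mathcal B$ are equal or differ by replacing one element $s$ with another element $s'$.

Draw $W\sim p$. Build a set from a uniformly random $W$-subset of $\mathcal B$, together with each element of $\{1,\dots,N+n\}\setminus\mathcal B$ independently with probability $\kappa$.

Consider the outputs that contain $s$, omit $s'$, and contain $k$ of the $n-1$ common elements. They have probabilities $a_k$ and $b_k$ under the two datasets, with the same conditional law. Exchanging $s$ and $s'$ exchanges these values. All remaining outputs are equally likely under the two datasets. The algorithm is therefore $\Delta$-private by (7).

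Finally, discard the dummy values and, if necessary, delete random elements until at most $\kappa N$ remain. This is post-processing. The expected number of deletions is $O(\sqrt N)$ for fixed $n$. As $N\to\infty$, with probability tending to one the records are distinct and none of them is deleted. Hence the law of $S$ tends to $p$. Applying this to the extremal laws of Theorems 1 and 4 proves the claim. ∎

## VI. Conclusion

For a given baseline, we have determined what a differential privacy guarantee implies about concave costs of the distortion at every dataset size. For $(\epsilon,\delta)$-privacy, we have done the same for each tail probability of the number of reconstructed records. For arbitrary i.i.d. sources, the limiting distortion laws are those of mixtures of memoryless mechanisms with the same guarantee. The structure found in [1] for mutual information thus holds for differential privacy as well.

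The finite-length bounds are attained by symmetric sources. For a particular asymmetric source, our characterization is only asymptotic. We also do not know whether the rounding in Theorem 2 is necessary, or whether the alphabet-free exponent $1/4$ in Theorem 5 can be raised to $1/2$.
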